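# Identifying latent state transitions from the process noise: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short proof of the theorem of Hızlı, Yıldız, Bethge, John and Marttinen that the states, the process noise and the transition function of a nonlinear latent dynamical system are identifiable up to permutations and element-wise bijections. Their proof identifies the states first and then the noise, through three third-order differential identities. We reverse the order. A single identity, saying that an outer product $cc^\top$ is diagonal, identifies the noise. The states and the transition function then follow by composing element-wise maps. The proof (i) invokes no earlier identifiability result, (ii) uses only one of the two variability assumptions, and (iii) shows that the states and the noise are permuted in the same way.

## 1 Introduction

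We study when the mechanism of a dynamical system is determined by indirect measurements of it. As an example, consider a boat filmed from the shore. Its position and velocity form the latent state, the waves supply random impulses, and the weather changes the distribution of these impulses. Suppose that a model reproduces the distribution of the videos in every kind of weather. We would like to conclude that it has recovered the state, the impulses and the law of motion.

**Identifiability.** Independence alone does not determine latent variables that are mixed nonlinearly (Hyvärinen and Pajunen, 1999). Nonlinear independent component analysis (ICA) overcomes this with an auxiliary variable that changes the latent distribution in sufficiently many ways (Hyvärinen et al., 2019). The usual proof differentiates a change-of-variables formula in two latent coordinates and in the auxiliary variable. This gives a linear system in the second derivatives of the unknown map and the products of its first derivatives.

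**Identifiability in dynamical systems.** Morioka et al. (2021) identify exponential-family innovations of a nonlinear autoregression, and Virolainen (2026) sharpens their conclusion for a particular family. Yao et al. (2022) identify latent states under nonstationary noise. Hızlı et al. (2024, Theorem 2) combine the two approaches to identify the transition function. They use the differentiation argument three times: to separate the state coordinates, to separate the noise from the past state, and to separate the noise coordinates. In a related model, Ye et al. (2026) also obtain the dynamics from two separate identification theorems, each with its own variability condition.

**Our contributions.** We prove the theorem of Hızlı et al. from two observations.

1. Sufficient variability lets us combine the noise log-densities into a function that equals $\frac12(s_i-s_i^*)^2$, up to a constant and higher-order terms, near any chosen point $s^*$. In the learned coordinates, its Hessian there is $cc^\top$, where $c$ is the gradient of $s_i$. Factorization of the learned noise makes this Hessian diagonal, and zero in the directions of the past state. Hence $s_i$ depends on one learned noise coordinate and on nothing else.
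2. When the past state is fixed, noise and present state are related element-wise in both models. Identifying the noise therefore identifies the state, with no further calculation.

Appendix A contains the complete proof.

## 2 The dynamical system framework

We first recall the model and assumptions of Hızlı et al. (2024), keeping their labels, and then state the results.

### 2.1 Generative model

States $z_t\in\mathbb R^K$, process noise $s_t\in\mathbb R^K$ and observations $x_t\in\mathbb R^D$ are generated from an initial state $z_0$ by

$$
s_t\sim p(\cdot\mid u),\qquad z_t=f(z_{t-1},s_t),\qquad x_t=g(z_t),\qquad t=1,\dots,T,
$$

where $u$ is an auxiliary variable and $T\ge2$. The learned model has the same form, and its objects carry hats.

**Augmented dynamics.** Write $f_z=f(z,\cdot)$ and $f_{\rm aug}(s,z)=(f_z(s),z)$. Thus $f_{\rm aug}$ is bijective exactly when every $f_z$ is. We use $y$ for a value of the learned past state $\hat z_{t-1}$.

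A *permuted element-wise bijection* is a map $a\mapsto(r_1(a_{\pi(1)}),\dots,r_K(a_{\pi(K)}))$, where $\pi$ is a permutation and each $r_i$ is a bijection of $\mathbb R$.

### 2.2 Identifiability assumptions

Call a family of densities $\exp\sum_i q_i(s_i,u)$ *sufficiently variable* if, for each $s\in\mathbb R^K$, there are operations

$$
\Delta_n\psi=\frac{\partial\psi}{\partial u_l}(u_n)\quad(\text{continuous }u)
\qquad\text{or}\qquad
\Delta_n\psi=\psi(u_n)-\psi(u_{n-1})\quad(\text{categorical }u)
$$

on functions of $u$, for $n=1,\dots,2K$, such that the $2K$ vectors

$$
\big((\Delta_nq_1)'(s_1),\dots,(\Delta_nq_K)'(s_K),\ (\Delta_nq_1)''(s_1),\dots,(\Delta_nq_K)''(s_K)\big)\tag{1}
$$

are linearly independent. The index $l$ and the values $u_n$ may depend on $s$. This definition covers both versions of the condition in Hızlı et al.

- ***(A0)* Distribution matching.** Given any value of $u$, the observations have the same law in both models.
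- ***(A1)* Injectivity and bijectivity.** The maps $g,\hat g$ are injective, and $f_{\rm aug},\hat f_{\rm aug}$ are bijective.
- ***(A2)* Decomposed transitions.** In each model, state coordinate $i$ receives only noise coordinate $i$, that is, $z_{it}=f_i(z_{t-1},s_{it})$.
- ***(A3)* Conditionally independent noise.** In each model, given $u$, the noise $s_t$ is independent of $z_{t-1}$, and $\log p(s\mid u)=\sum_iq_i(s_i,u)$.
- ***(A4)* Variability of the state.** The family $p(z_t\mid z_{t-1},u)$ is sufficiently variable in $z_t$.
- ***(A5)* Variability of the noise.** The family $p(s\mid u)$ is sufficiently variable.

**Remark (regularity).** The original proof inverts and differentiates the maps and takes logarithms of the densities, without listing regularity conditions. We make these conventions explicit and keep them throughout.

- *(R1)* The maps $g,\hat g$ are continuous and onto the same observation space. The maps $g^{-1}\circ\hat g$, $f_{\rm aug}$ and $\hat f_{\rm aug}$ are $C^1$ diffeomorphisms.
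- *(R2)* The noise densities are positive and continuous, and the functions $\Delta_nq_i$ and $\Delta_n\hat q_i$ are $C^2$.
- *(R3)* At some time $t\ge2$, the state $\hat z_{t-1}$ has full support given each $u$.

Homeomorphisms suffice in (R1), as Appendix B.2 shows. Condition (R3) is automatic when $u$ is constant along a trajectory: given its predecessor, $\hat z_{t-1}$ is then a homeomorphic image of noise with a positive density. As in the original proof, both models are conditioned on the same $u$. Appendix B.3 shows that this is necessary.

### 2.3 Main theoretical result

Define

$$
h=g^{-1}\circ\hat g,\qquad k_y=f_{h(y)}^{-1}\circ h\circ\hat f_y.\tag{2}
$$

When the two models explain the same observations, $z_t=h(\hat z_t)$ and $s_t=k_{\hat z_{t-1}}(\hat s_t)$.

**Theorem 1 (Identifiability of the process noise).** *Under (A0), (A1), (A3) and (A5), the map $k_y=k$ does not depend on $y$ and is a permuted element-wise bijection.*

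**Theorem 2 (Identifiability of the states and the transition function).** *Under (A0)–(A3) and (A5), we have $z_t=h(\hat z_t)$ and $s_t=k(\hat s_t)$, where $h$ and $k$ are permuted element-wise bijections with the same permutation. With $h_{\rm aug}=[h,h]$ and $k_{\rm aug}=[k,h]$ acting block-wise,*

$$
\hat g=g\circ h,\qquad \hat f_{\rm aug}=h_{\rm aug}^{-1}\circ f_{\rm aug}\circ k_{\rm aug}.
$$

Theorem 2 contains every conclusion of Theorem 2 of Hızlı et al. (2024), and it does not assume (A4).

## 3 Comparison with earlier proofs

| Task | Hızlı et al. (2024) | This proof |
|---|---|---|
| Change of variables | Twice, in dimensions $K$ and $2K$ | Once, in dimension $K$ |
| Separating the noise coordinates | A third-order identity and (A5) | Identity (5) |
| Removing the past state from the noise | A second such identity, (A5) and an independence argument | The same identity (5) |
| Separating the state coordinates | A third such identity and (A4) | The composition (6) |
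| Derivatives taken of the unknown maps | Up to third order | First order |

Several ingredients have precedents. Varying $u$ to cancel the Jacobian determinant is standard (Hyvärinen et al., 2019), and the diagonal Hessian of an additive function was used for source separation by Lin (1997). Xi and Bloem-Reddy (2023) describe indeterminacies as transport maps between latent distributions. Our Theorem 1 is closest to the innovation result of Morioka et al. (2021). Liu et al. (2022) recover the noise before the latent variables in static causal models.

The closest precedent for our Hessian step is Montagna (2025). He evaluates Hessians of log-density differences at the mean of Gaussian sources, where the gradient vanishes, and compares two full-rank Hessians through their eigenvectors. We instead use (A5) to place a critical point anywhere and to give it a rank-one Hessian, from which a row of the Jacobian can be read directly.

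## 4 Discussion

We have derived the identifiability of states, noise and transition from one local computation about the noise. The proof also separates the roles of the assumptions: (A5) identifies the noise, and (A2) passes this on to the states. Omitting (A4) removes a redundancy, since (A4) and (A5) are equivalent for $C^2$ transitions (Appendix B.1). The limitations of the original theorem remain. It assumes exactly matched distributions and a rich auxiliary variable, and it gives no finite-sample guarantee.

## Appendix A. Identifiability theory

### A.1 Nonlinear ICA with a parameter

**Lemma.** *Let $p(s\mid u)=\exp\sum_jq_j(s_j,u)$ and $\hat p(\hat s\mid u)=\exp\sum_j\hat q_j(\hat s_j,u)$ satisfy (R2), with $p$ sufficiently variable. Let $k:\mathbb R^K\times\mathbb R^m\to\mathbb R^K$ be $C^1$, where $m\ge0$. Suppose that each $k(\cdot,y)$ is a diffeomorphism carrying $\hat p(\cdot\mid u)$ to $p(\cdot\mid u)$ for every $u$. Then $k(\cdot,y)$ does not depend on $y$ and is a permuted element-wise bijection.*

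*Proof.* Write $a=(\hat s,y)$. A change of variables gives

$$
\sum_j\hat q_j(\hat s_j,u)=\sum_jq_j(k_j(a),u)+\log\left|\det\frac{\partial k}{\partial\hat s}(a)\right|.\tag{3}
$$

Fix a point $a^*$ and an index $i$. Put $s^*=k(a^*)$ and $c=\nabla k_i(a^*)\in\mathbb R^{K+m}$.

The vectors (1) at $s^*$ span $\mathbb R^{2K}$. So some linear combination $\Delta$ of the $\Delta_n$ satisfies $(\Delta q_j)'(s_j^*)=0$ and $(\Delta q_j)''(s_j^*)=\delta_{ij}$ for all $j$. By Taylor's theorem,

$$
\sum_j(\Delta q_j)(s_j)=\text{const}+\tfrac12(s_i-s_i^*)^2+o(|s-s^*|^2).
$$

Apply $\Delta$ to (3). The determinant term disappears because it does not involve $u$. Since $k$ is differentiable at $a^*$, we obtain

$$
\sum_j(\Delta\hat q_j)(\hat s_j)=\text{const}+\tfrac12\big(c^\top(a-a^*)\big)^2+o(|a-a^*|^2).\tag{4}
$$

The left side is a $C^2$ function of $a$, so (4) gives its Hessian at $a^*$:

$$
\boxed{\,cc^\top=\operatorname{diag}\big((\Delta\hat q_1)''(\hat s_1^*),\dots,(\Delta\hat q_K)''(\hat s_K^*),\ \underbrace{0,\dots,0}_{m}\big).\,}\tag{5}
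$$

The last $m$ diagonal entries give $\partial k_i/\partial y=0$ at $a^*$. The off-diagonal entries show that $c$ has at most one nonzero coordinate.

As $a^*$ and $i$ were arbitrary, $k$ does not depend on $y$, and the invertible matrix $\partial k/\partial\hat s$ has at most one nonzero entry per row. At each point, its nonzero entries therefore occupy the positions $(i,\pi(i))$ of a permutation $\pi$. They stay nonzero nearby, so $\pi$ is locally constant, and hence constant on $\mathbb R^K$. Thus $k_i$ is a function of $\hat s_{\pi(i)}$ alone. These scalar functions are bijective because $k(\cdot,y)$ is. ∎

### A.2 Proof of Theorem 1: Identifiability of the process noise

By (R1), the map $(\hat s,y)\mapsto k_y(\hat s)$ is $C^1$ and each $k_y$ is a diffeomorphism. To apply the Lemma, we only need to check that $k_y$ carries $\hat p(\cdot\mid u)$ to $p(\cdot\mid u)$.

Condition on $u$ and take $t$ as in (R3). By (A0), the pair $(x_t,x_{t-1})$ has the same law in both models. Applying $f_{\rm aug}^{-1}\circ[g^{-1},g^{-1}]$ to it gives

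$$
\big(k_{\hat z_{t-1}}(\hat s_t),\,h(\hat z_{t-1})\big)\overset{d}{=}(s_t,z_{t-1}).
$$

By (A3) for the true model and the invertibility of $h$, the variable $k_{\hat z_{t-1}}(\hat s_t)$ has law $p(\cdot\mid u)$ and is independent of $\hat z_{t-1}$. By (A3) for the learned model, $\hat s_t$ is also independent of $\hat z_{t-1}$. For any bounded continuous $\psi$, conditioning on $\hat z_{t-1}=y$ therefore gives

$$
\mathbb E\,\psi(k_y(\hat s_t))=\mathbb E\,\psi(s_t)
$$

for almost every value $y$ of $\hat z_{t-1}$. These values are dense by (R3), and the left side is continuous in $y$ by dominated convergence. So the equality holds for every $y$, as required. ∎

### A.3 Proof of Theorem 2: Identifiability of the states and the transition

By Theorem 1, definition (2) becomes

$$
h=f_{h(y)}\circ k\circ\hat f_y^{-1}\qquad\text{for every }y.\tag{6}
$$

Fix any $y$. By (A1) and (A2), the two outer maps are element-wise bijections. Hence $h$ is a permuted element-wise bijection with the same permutation as $k$.

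Rearranged, (6) says that $\hat f(y,\hat s)=h^{-1}\big(f(h(y),k(\hat s))\big)$ for all $y$ and $\hat s$. This is the first block of $\hat f_{\rm aug}=h_{\rm aug}^{-1}\circ f_{\rm aug}\circ k_{\rm aug}$. The second block is $y=h^{-1}(h(y))$, and $\hat g=g\circ h$ holds by definition. ∎

## Appendix B. Alternative versions of the assumptions

This appendix concerns the scope of the result. Appendix A does not depend on it.

### B.1 The role of (A4)

Fix the past state, and let $\sigma_i$ be the inverse of $f_i(z_{t-1},\cdot)$. The conditional log-density of $z_{it}$ is

$$
\eta_i(z_i,u)=q_i(\sigma_i(z_i),u)+\log|\sigma_i'(z_i)|,
$$

so $\Delta_n\eta_i=(\Delta_nq_i)\circ\sigma_i$. If $f$ is $C^2$, the first two derivatives of $\Delta_n\eta_i$ are obtained from those of $\Delta_nq_i$ by a triangular matrix with diagonal $\sigma_i',(\sigma_i')^2$. This matrix is invertible and does not depend on $n$. Hence (A4) and (A5) are equivalent.

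One could also read the original assumptions as imposing (A2) on the true model only, while requiring the learned density $\hat p(\hat z_t\mid\hat z_{t-1},u)$ to factorize. The original theorem follows under this reading too. Theorem 1 and the two displayed identities of Theorem 2 do not use (A2), so only the form of $h$ remains to be shown.

By (2) and the transport property in A.2, $h$ carries $\hat p(\hat z_t\mid y,u)$ to $p(z_t\mid h(y),u)$. Both families factorize. Fix $y$ and apply the Lemma with $m=0$, using (A4) and convention (R2) for these densities. It shows that $h$ is a permuted element-wise bijection. This step does not use (A5), so it also recovers Theorem 1 of Hızlı et al.

### B.2 Maps that are not differentiable

*The Lemma remains true if $k$ is continuous and each $k(\cdot,y)$ is a homeomorphism. Consequently, Theorems 1 and 2 hold with homeomorphisms in (R1).* This includes invertible leaky-ReLU networks.

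*Proof.* A homeomorphism preserves the likelihood ratio of two measures that it transports. Hence

$$
\frac{\hat p(\hat s\mid u)}{\hat p(\hat s\mid u')}=\frac{p(k(a)\mid u)}{p(k(a)\mid u')}
$$

for almost every $\hat s$, and then for every $\hat s$ by continuity. So (3) holds with its last term replaced by some function that does not involve $u$.

Fix $a^*$ and take the operations $\Delta_n$ at $s^*=k(a^*)$. Put $\Phi_i=(\Delta_nq_i)_{n\le2K}$ and $\hat\Phi_j=(\Delta_n\hat q_j)_{n\le2K}$. Then

$$
\sum_i\Phi_i(k_i(a))=\sum_j\hat\Phi_j(\hat s_j).\tag{7}
$$

The vectors $\Phi_i'(s_i^*),\Phi_i''(s_i^*)$ form a basis of $\mathbb R^{2K}$, and so do any vectors sufficiently close to them. By continuity, we can choose an open box $B$ around $a^*$ so small that all the integrals below are this close.

Suppose that changing only $y$ within $B$ moves $k$ from $s$ to $s+\gamma$. Then (7) gives $\sum_i\gamma_i\int_0^1\Phi_i'(s_i+\tau\gamma_i)\,d\tau=0$, so $\gamma=0$. Thus $k$ is locally, and hence globally, independent of $y$.

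Next take a rectangle in $B$ with sides along two different $\hat s$-axes. Write the images of its corners as $s$, $s+\alpha$, $s+\beta$ and $s+\alpha+\beta+\gamma$, the last corner being opposite the first. The alternating sum of the right side of (7) over the corners vanishes. Therefore

$$
0=\sum_i\gamma_i\int_0^1\Phi_i'(s_i+\alpha_i+\beta_i+\tau\gamma_i)\,d\tau
+\sum_i\alpha_i\beta_i\int_0^1\!\!\int_0^1\Phi_i''(s_i+\tau\alpha_i+\tau'\beta_i)\,d\tau\,d\tau',
$$

and so $\alpha_i\beta_i=0$ for every $i$.

From a point of $B$, make $K$ separate nonzero moves within $B$, one along each $\hat s$-axis. The resulting increments of $k$ are nonzero by injectivity, and their supports are pairwise disjoint. So move $j$ changes exactly one coordinate $\rho(j)$, and $\rho$ is a permutation. Replacing one move by another along the same axis leaves the other $K-1$ values of $\rho$ unchanged, so $\rho$ does not depend on the moves chosen.

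A nonzero increment stays nonzero when its starting point is perturbed. Hence $\rho$ is locally constant, and therefore constant on $\mathbb R^K$. It follows that $k_{\rho(j)}$ depends on $\hat s_j$ alone, which proves the Lemma. Sections A.2 and A.3 use differentiability only to invoke the Lemma. ∎

### B.3 The auxiliary variable must be shared

Hızlı et al. also propose $u=s_{t-1}$ as a model of autocorrelated noise. Our proof uses a single time step, so it covers this choice when the assumptions hold for both models given that same variable. If each model is instead conditioned on its own lagged noise, and only the laws of the observations are matched, the conclusion is false. The following example uses the familiar common-factor ambiguity between dynamics and autocorrelated errors (see Hendry and Mizon, 1978).

Take $K=1$, $g=\hat g=\mathrm{id}$, $\lambda=\frac12$ and $\mu=\frac13$. Let $e_t$ be i.i.d. with density proportional to $\exp(-e^4)$, and let $z_t$ be the stationary solution of

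$$
z_t=(\lambda+\mu)z_{t-1}-\lambda\mu z_{t-2}+e_t.
$$

This process has the two representations

$$
\begin{aligned}
z_t&=\lambda z_{t-1}+s_t, & s_t&=\mu s_{t-1}+e_t,\\
z_t&=\mu z_{t-1}+\hat s_t, & \hat s_t&=\lambda\hat s_{t-1}+e_t.
\end{aligned}
$$

Each satisfies (A1)–(A3) given its own lagged noise. In the first, $q(s,u)=-(s-\mu u)^4+\text{const}$. Choosing $s-\mu u=\pm1$ makes the vectors (1) equal to $(12\mu,\pm24\mu)$, so (A5) holds, and so does (A4) by B.1.

However, $s_t=\hat s_t+(\mu-\lambda)z_{t-1}$, and $(\hat s_t,z_{t-1})$ has a positive density on $\mathbb R^2$. Hence $s_t$ is not a function of $\hat s_t$.
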